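# A Short Proof of the FedFisher Guarantee for One-Shot Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated learning (FL) builds a global model from a single message per client. Jhunjhunwala, Wang and Gauri Joshi (2024) proposed `FedFisher` for this task and bounded its training loss on two-layer ReLU networks of width $m$. Their bound is a geometrically decaying local error plus an $O(1/m)$ aggregation error. Its proof imports a convergence theorem for gradient descent and uses five further lemmas. In this work, we give a short proof that imports no result about neural networks. First, we trap all activation patterns near initialization between two extreme patterns, which Chebyshev's inequality controls. Next, we combine this estimate with an exact secant identity, which yields both the convergence of the clients and the aggregation error. The resulting theorem needs less width, allows larger step sizes and has smaller error terms than the original.

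## 1 Introduction

In FL, $M$ clients fit a common model $f(W,\cdot)$ without pooling their data (McMahan et al., 2017). Let the samples $(x_k,y_k)\in\mathbb R^p\times\mathbb R$, $k\in[N]$, be split into index sets $I_1,\dots,I_M$ of size $n$. For the squared loss, the objective is

$$
L(W)=\frac1M\sum_{i=1}^M L_i(W),\qquad L_i(W)=\frac1{2n}\sum_{k\in I_i}\big(f(W,x_k)-y_k\big)^2. \tag{1}
$$

A one-shot method must make $L$ small by merging local models that may have been trained on very different data. `FedFisher` (Jhunjhunwala et al., 2024) merges them using their Fisher information matrices. Theorem 1 of that paper, which we call the *original theorem*, shows that this succeeds for wide two-layer ReLU networks with no bound on heterogeneity.

The original proof has two parts: (i) a client analysis and (ii) a server analysis. The first is quoted from Arora et al. (2019), who build on Du et al. (2019). The second quotes a concentration lemma and an anti-concentration lemma. It then perturbs the initial Gram matrix, follows the server's gradient trajectory, and counts the neurons whose sign differs between the local and global models. Sign changes are thus estimated three times: inside the quoted convergence theorem, in the Gram matrix perturbation, and in the final count. Other related work is discussed in Appendix A.

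This repetition suggests a question: *Can a single estimate at initialization serve both the clients and the server?*

**Our Contributions.** We show that it can.

- We prove one probabilistic lemma that covers all relevant Jacobians at once, including averaged Jacobians and those whose rows come from different clients (Lemma 1).
- We derive the theorem from this lemma by a short induction and a least-norm formula. The argument includes the convergence of local gradient descent, and its only probabilistic inequalities are those of Markov and Chebyshev and the union bound (Appendix B).
- With no extra work, we lower the required width from order $N^9/(\lambda_0^8\delta^4\kappa^2)$ to order $N^6/(\lambda_0^6\delta\kappa^2)$ and reduce both error terms (Section 3).

## 2 The Algorithm: FedFisher

**Model.** With $\sigma(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)\in\mathbb R^{mp}$, the network and its gradient in $W$ are

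$$
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad 
\phi(W,x)=\frac1{\sqrt m}\Big(a_r\,\mathbb I\{w_r^\top x\ge0\}\,x\Big)_{r\in[m]}.
$$

The initial weights $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ and the uniform signs $a_r\in\{-1,1\}$ are all independent. Only $W$ is trained.

**Local Training.** Client $i$ starts from $W_i^{(0)}=W_0$ and iterates

$$
W_i^{(t+1)}=W_i^{(t)}-\eta\sum_{k\in I_i}\big(f(W_i^{(t)},x_k)-y_k\big)\,\phi(W_i^{(t)},x_k). \tag{2}
$$

It sends the server $\tilde W_i=W_i^{(K)}$ and the full Fisher matrix $F_i$ at $\tilde W_i$. The squared loss corresponds to the likelihood $y\sim\mathcal N(f,1)$, whose score is $(y-f)\phi$. Hence

$$
F_i=\frac1n\sum_{k\in I_i}\phi(\tilde W_i,x_k)\,\phi(\tilde W_i,x_k)^\top. \tag{3}
$$

**Computing the Global Model.** The `FedFisher` model is

$$
W^*=\arg\min_W\Big\{\sum_{i=1}^M\|W-\tilde W_i\|_2^2\ :\ \sum_{i=1}^M F_i(W-\tilde W_i)=0\Big\}. \tag{4}
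$$

To compute it, the server starts from the average $W^{(0)}=\bar W=\frac1M\sum_i\tilde W_i$ and iterates

$$
W^{(t+1)}=W^{(t)}-\eta_S\sum_{i=1}^M F_i\big(W^{(t)}-\tilde W_i\big). \tag{5}
$$

## 3 Theoretical Analysis for Two-layer ReLU Networks

**Idea of the Analysis.** If each neuron moves only a little, its activation indicator lies between two indicators of the *initial* weight, one with a raised threshold and one with a lowered threshold. The matrices whose activation patterns lie in this bracket are closed under averaging and under mixing rows. Averaging gives an exact linear expression for any change in the predictions, so the client analysis has no remainder term. Mixing rows gives the matrix behind $\sum_iF_i$, so the server needs no eigenvalue lemma of its own. By monotonicity, only the two ends of the bracket have to be estimated.

**Definition 1** (Gram matrix; Du et al., 2019). For $w\sim\mathcal N(0,I)$, let $q_{kl}=\mathbb P(w^\top x_k\ge0,\ w^\top x_l\ge0)$. Set $H^\infty_{kl}=q_{kl}\,x_k^\top x_l$ and $\lambda_0=\lambda_{\min}(H^\infty)$.

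**Assumption 1** (Normalization). $\|x_k\|_2=1$ and $|y_k|\le C$ for all $k$.

**Assumption 2** (Non-degeneracy). $\lambda_0>0$.

**Note on the Assumptions.** The original theorem also assumes separated inputs. The only purpose of that assumption is to obtain $\lambda_0>0$, without which its width condition cannot be met. Since the diagonal entries of $H^\infty$ equal $1/2$, we always have $\lambda_0\le1/2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $\kappa>0$, $0<\eta\le2/n$ and $0<\eta_S\le1/M$. Write $s=C^2+\kappa^2$ and $\theta=1-\eta\lambda_0/2$, and suppose that*

$$
m\ge\frac{3200\,s\,N^6}{\lambda_0^6\,\delta\,\kappa^2}.
$$

*Then with probability at least $1-\delta$ over the initialization, for every $K\ge0$, the iteration (5) converges to $W^*$ and*

$$
L(W^*)\le\underbrace{\theta^{2K}\,\frac{2s}{\delta}}_{\text{local optimization error}}+\underbrace{(1-\theta^K)^2\,\frac{(800s)^2N^8}{\lambda_0^8\,\delta^2\kappa^2\,m}}_{\text{Laplace approximation error}}. \tag{6}
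$$

Making each term at most $\epsilon/2$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $K\ge\frac1{\eta\lambda_0}\log\frac{4s}{\delta\epsilon}$ and $m\ge\frac{2(800s)^2N^8}{\lambda_0^8\delta^2\kappa^2\epsilon}$. Then $L(W^*)\le\epsilon$ with probability at least $1-\delta$.*

**Takeaways.** In its explicit form, the original theorem assumes $m=\Omega\big(N^9/(\lambda_0^8\delta^4\kappa^2)\big)$ and $\eta,\eta_S=O(\lambda_0/N^2)$. It concludes that

$$
L(W^*)\le O\Big(\theta^K\frac N\delta\Big)+O\Big((2-\theta^K)\frac{N^9}{\lambda_0^8\,\delta^4\kappa^2\,m}\Big). \tag{7}
$$

In that setting $s=O(1)$, so the hypotheses of Theorem 1 are weaker and each term of (6) is bounded by the corresponding term of (7). The bound (6) also makes the trade-off in $K$ more pronounced. Its factor $(1-\theta^K)^2$ grows from $0$ to $1$, whereas $2-\theta^K$ stays between $1$ and $2$.

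**Conventions in the Original Statement.** Two points are needed to read (7) correctly.

1. As in Arora et al. (2019), $\kappa\le1$ is a standard deviation. The restatement in the original appendix omits the factor $\kappa^{-2}$ from the second term of (7). That factor appears in the last line of the original proof and is allowed by the $\mathrm{poly}(\kappa^{-1})$ in the main statement, so we keep it.
2. The rate $\theta$ is quoted from Arora et al. (2019), where $\eta$ multiplies the gradient of the *summed* loss, as in (2). The original pseudocode instead takes a step $\gamma$ on the *averaged* loss $L_i$. Theorem 1 covers that update for every $\gamma\le2$, with $\eta=\gamma/n$. This conversion is necessary, because (7) is false with $\gamma$ in place of $\eta$ (Appendix C).

**Effect of Data Heterogeneity.** The event used in our proof does not refer to the clients. Hence (6) holds simultaneously for all splits of the data into $M$ equal parts, including a split chosen adversarially after $W_0$ is drawn.

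## 4 Conclusion

We have proved the `FedFisher` guarantee from one bracketing estimate and one secant identity, each used at both the clients and the server. We have not tried to optimize the powers of $N$ and $\lambda_0$. Like the original theorem, the result concerns the full Fisher and does not address its diagonal or K-FAC approximations.

# Appendix

## A Additional Related Work

**Fisher-based Merging.** Matena and Raffel (2022) merge models with diagonal Fisher weights. From Jhunjhunwala et al. (2024) we take the stacked matrix $\tilde A$, the split of the loss into two terms, and the view of $W^*$ as a projection of $\bar W$. The least-norm formula for $W^*$ is also implicit in their generalization analysis, where it comes from summing the server's iterates. Tao et al. (2026) compute the same projection from its optimality conditions. They bound the training error of a subsampled variant, treating local fitting and activation mismatches in separate lemmas.

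**Convergence of Over-parameterized Networks.** The observation that few activations change goes back to Li and Liang (2018) and Du et al. (2019). Our bound on the initial residual and the shape of our induction follow the latter. The use of an averaged Jacobian to obtain an exact residual recursion is due to Oymak and Soltanolkotabi (2019). Song and Yang (2019) obtain smaller widths for centralized training through sharper concentration. Nguyen (2021) avoids activation patterns altogether by using the gradient of the output layer, which is frozen in our setting. Bracketing is a classical device from empirical process theory (van der Vaart and Wellner, 1996).

**Comparison with Jhunjhunwala et al. (2024).** Our contribution is to place every matrix needed by the clients and the server inside one bracket. The table shows what becomes of each lemma behind the original theorem.

| Original ingredient | In this paper |
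|---|---|
| Lemma 2: local convergence, quoted | Proved by a short induction |
| Lemmas 3 and 4: anti-concentration and initial Gram matrix, quoted | One Chebyshev bound, (11) |
| Lemma 5: perturbed Gram matrix | Monotonicity applied to (11) |
| Lemma 7: count of sign changes | The case $k=l$ of (11) |
| Lemmas 1 and 6: server limit and trajectory | The least-norm formula (12) |

## B Proofs

### B.1 Additional Notation and Basic Results

Let $y=(y_k)_{k\in[N]}$ and $u(W)=(f(W,x_k))_{k\in[N]}$, and let $J(W)$ be the matrix with rows $\phi(W,x_k)^\top$. Define the deterministic constants

$$
D=\sqrt{\frac{2sN}\delta},\qquad \rho_0=\frac{2\sqrt N D}{\lambda_0},\qquad \rho=\frac{5N\rho_0}{\lambda_0},\qquad \tau=\frac{\rho}{\kappa\sqrt m}.
$$

Then $\rho^2=200sN^4/(\lambda_0^4\delta)$. The width condition, together with $s\ge\kappa^2$ and $\lambda_0\le1/2$, gives

$$
2N\tau\le\lambda_0/2,\qquad m\tau^2\ge N^2/\delta,\qquad \rho_0\le\rho/10. \tag{8}
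$$

We measure displacements $V=(v_1,\dots,v_m)$ in the norm $\|V\|_\diamond=\sqrt m\max_r\|v_r\|_2$, and set $\mathcal B=\{W:\|W-W_0\|_\diamond\le\rho\}$.

For $G\in\mathbb R^{N\times m}$, let $A_G$ be the $N\times mp$ matrix whose $k$-th row is $m^{-1/2}(a_rG_{kr}x_k^\top)_{r\in[m]}$. If all $|G_{kr}|\le1$, the triangle inequality gives

$$
|(A_GV)_k|\le\Big(\frac1m\sum_r|G_{kr}|\Big)\|V\|_\diamond\le\|V\|_\diamond, \tag{9}
$$

$$
\|A_G^\top c\|_\diamond\le\|c\|_1\le\sqrt N\,\|c\|_2. \tag{10}
$$

**Definition 2** (The bracket). Let $z_{kr}=w_{0,r}^\top x_k/\kappa$, a standard Gaussian. With inequalities read entrywise, define

$$
G^\pm_{kr}=\mathbb I\{z_{kr}\pm\tau\ge0\},\qquad \mathcal A=\{A_G:\ G^-\le G\le G^+\}.
$$

The entries of $G$ may be fractional. Thus $\mathcal A$ is closed and convex, and membership in $\mathcal A$ can be checked row by row.

**Claim 1** (Secant identity). *If $W,W'\in\mathcal B$, then $J(W)\in\mathcal A$, and $u(W')-u(W)=B(W'-W)$ for some $B\in\mathcal A$.*

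**Proof.** For $W\in\mathcal B$ we have $|w_r^\top x_k/\kappa-z_{kr}|\le\tau$. Hence $G^-_{kr}\le\mathbb I\{w_r^\top x_k\ge0\}\le G^+_{kr}$, so $J(W)\in\mathcal A$. By convexity of $\mathcal B$ and $\mathcal A$, the matrix $B=\int_0^1J(W+t(W'-W))\,dt$ lies in $\mathcal A$. The identity follows by applying

$$
\sigma(z')-\sigma(z)=(z'-z)\int_0^1\mathbb I\{z+t(z'-z)\ge0\}\,dt
$$

to each neuron. ∎

### B.2 Key Lemmas

The first lemma contains all the randomness in the proof.

**Lemma 1** (Initialization). *With probability at least $1-\delta$, the following hold for all $A,B\in\mathcal A$ and all $V\in\mathbb R^{mp}$:*

1. $\|u(W_0)-y\|_2\le D$;
2. $\|BA^\top-H^\infty\|_2\le\lambda_0/2$;
3. $\|(B-A)V\|_\infty\le4\tau\|V\|_\diamond$.

**Proof.** The signs $a_r$ are independent and centered, so $\mathbb E(u_k(W_0)-y_k)^2=\kappa^2/2+y_k^2\le s$. By Markov's inequality, part 1 fails with probability at most $\delta/2$.

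Let $q^\pm_{kl}=\frac1m\sum_rG^\pm_{kr}G^\pm_{lr}$. This is an average of $m$ independent indicators, so its variance is at most $1/(4m)$. Shifting two standard Gaussian thresholds by $\tau$ changes a probability by at most $2\tau/\sqrt{2\pi}$, so $|\mathbb Eq^\pm_{kl}-q_{kl}|\le\tau$. By Chebyshev's inequality and a union bound,

$$
|q^\pm_{kl}-q_{kl}|\le2\tau\quad\text{for all }k,l\text{ and both signs}, \tag{11}
$$

except with probability $2N^2/(4m\tau^2)$. By (8), this probability is at most $\delta/2$.

Assume (11), and write $B=A_G$ and $A=A_{G'}$. Then

$$
(BA^\top)_{kl}=x_k^\top x_l\cdot\frac1m\sum_rG_{kr}G'_{lr},\qquad q^-_{kl}\le\frac1m\sum_rG_{kr}G'_{lr}\le q^+_{kl}.
$$

So every entry of $BA^\top-H^\infty$ has absolute value at most $2\tau$, and its spectral norm is at most $2N\tau\le\lambda_0/2$. This is part 2. Also $\frac1m\sum_r|G_{kr}-G'_{kr}|\le q^+_{kk}-q^-_{kk}\le4\tau$, so (9) applied to $G-G'$ gives part 3. ∎

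From now on we work on the event of Lemma 1. Let $e_i^{(t)}\in\mathbb R^n$ be the restriction of $u(W_i^{(t)})-y$ to $I_i$. By part 1, $\sum_i\|e_i^{(0)}\|_2^2\le D^2$.

**Lemma 2** (Local training). *For all $i\in[M]$ and $t\ge0$,*

$$
\|W_i^{(t)}-W_0\|_\diamond\le(1-\theta^t)\rho_0,\qquad \|e_i^{(t)}\|_2\le\theta^t\|e_i^{(0)}\|_2.
$$

**Proof.** Both bounds hold at $t=0$. Assume that they hold at $t$, so that $A=J(W_i^{(t)})\in\mathcal A$. Writing $A_i$ for the rows of $A$ indexed by $I_i$, the step in (2) is $-\eta A_i^\top e_i^{(t)}$. By (10), its $\diamond$-norm is at most

$$
\eta\sqrt N\,\theta^tD=(\theta^t-\theta^{t+1})\rho_0.
$$

This proves the first bound at $t+1$. In particular $W_i^{(t+1)}\in\mathcal B$, so Claim 1 gives $B\in\mathcal A$ with

$$
e_i^{(t+1)}=(I-\eta B_iA_i^\top)\,e_i^{(t)}.
$$

Let $H_i^\infty$ be the principal submatrix of $H^\infty$ on $I_i$. Its eigenvalues are at least $\lambda_0$ and at most its trace, which is $n/2\le1/\eta$. Moreover, $B_iA_i^\top-H_i^\infty$ is a submatrix of $BA^\top-H^\infty$. Part 2 of Lemma 1 therefore gives

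$$
\|I-\eta B_iA_i^\top\|_2\le(1-\eta\lambda_0)+\eta\lambda_0/2=\theta,
$$

which proves the second bound at $t+1$. ∎

### B.3 Proof of Theorem 1

**Solving for $W^*$.** Define a matrix $\tilde A$ with rows $\tilde A_k$, and a vector $b\in\mathbb R^N$, by

$$
\tilde A_k=\phi(\tilde W_i,x_k)^\top,\qquad b_k=\tilde A_k(\tilde W_i-\bar W)\qquad(k\in I_i).
$$

By Lemma 2 and Claim 1, each $J(\tilde W_i)$ lies in $\mathcal A$. Since membership is checked row by row, so does $\tilde A$. Part 2 of Lemma 1 then shows that $\tilde H=\tilde A\tilde A^\top\succeq(\lambda_0/2)I$, so $\tilde A^\top$ is injective. By (3),

$$
\sum_iF_i(W-\tilde W_i)=\tfrac1n\tilde A^\top\big(\tilde A(W-\bar W)-b\big).
$$

The constraint in (4) is therefore $\tilde A(W-\bar W)=b$. The objective is $M\|W-\bar W\|_2^2$ plus a constant, so $W^*-\bar W$ is the least-norm solution:

$$
W^*-\bar W=\tilde A^\top\tilde H^{-1}b. \tag{12}
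$$

The iterates (5) satisfy $W^*-W^{(t)}=\tilde A^\top(I-\eta_S\tilde H/n)^t\tilde H^{-1}b$. This tends to zero because $\tilde H\succ0$ and $\eta_S\operatorname{tr}(\tilde H)/n\le\eta_SM\le1$.

**Locating $W^*$.** Put $\beta=1-\theta^K$. Lemma 2 gives $\|\bar W-W_0\|_\diamond\le\beta\rho_0$ and $\|\tilde W_i-\bar W\|_\diamond\le2\beta\rho_0$. By (9), $|b_k|\le2\beta\rho_0$ for all $k$. Hence, by (10) and (12),

$$
\|W^*-\bar W\|_\diamond\le\sqrt N\cdot\frac2{\lambda_0}\cdot2\sqrt N\beta\rho_0=\tfrac45\beta\rho.
$$

Since $2\rho_0\le\rho/5$, it follows that $W^*\in\mathcal B$ and $\|W^*-\tilde W_i\|_\diamond\le\beta\rho$ for every $i$.

**Bounding the Loss.** For $k\in I_i$, the constraint says that $\tilde A_k(W^*-\tilde W_i)=0$. Let $B\in\mathcal A$ be the matrix that Claim 1 gives for the pair $\tilde W_i,W^*$. By part 3 of Lemma 1,

$$
|u_k(W^*)-u_k(\tilde W_i)|=\big|\big((B-\tilde A)(W^*-\tilde W_i)\big)_k\big|\le4\tau\beta\rho.
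$$

Finally, the inequality $\frac12(g+h)^2\le g^2+h^2$ and Lemma 2 give

$$
L(W^*)\le\frac1N\sum_{i=1}^M\|e_i^{(K)}\|_2^2+(4\tau\beta\rho)^2\le\theta^{2K}\frac{D^2}N+\beta^2\,\frac{16\rho^4}{\kappa^2m}.
$$

Substituting $D^2=2sN/\delta$ and $\rho^2=200sN^4/(\lambda_0^4\delta)$ yields (6). ∎

## C Normalization of the Local Step Size

This example is not used in the proof. It shows that a step $\gamma\in(0,1]$ on the averaged loss $L_i$ cannot give the rate $1-\gamma\lambda_0/2$ in (7).

Take $M=1$ and $n=p=9$, let the $x_k$ be the standard basis vectors, and let every $y_k=1$. Then $\lambda_0=1/2$, $W^*=\tilde W_1$, and the update is (2) with $\eta=\gamma/9$.

By orthogonality, one step changes $w_r^\top x_1$ by at most $\eta|u_1-1|/\sqrt m$. It therefore changes $u_1$ by at most $\eta|u_1-1|$. By symmetry of the signs, $u_1(W_0)\le0$ with probability at least $1/2$. On that event, for every width $m$,

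$$
L(W^*)\ge\tfrac1{18}(1-\gamma/9)^{2K}\ge\tfrac1{18}(1-2\gamma/9)^K.
$$

Now $1-2\gamma/9>1-\gamma/4=1-\gamma\lambda_0/2$. Taking $\delta=1/4$, then $K$ large, and then $m$ large contradicts (7) with $\theta=1-\gamma\lambda_0/2$, whatever its constants.
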